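# Can Row-Wise Shrinkage Turn an Oblivious Sketch into an ℓp Subspace Embedding?

Claude

*Autonomous unpublished manuscript*

## Abstract

For $1\le p<2$, an oblivious linear map needs exponentially many rows to embed $d$-dimensional subspaces of $\ell_p$ with constant distortion. Known ways around this either replace the norm by a non-convex median or need a number of rows that is superlinear in $d$. We show that neither concession is necessary. Heavy-tailed sketches are *localized*: a large sketched row is essentially a multiple of one input row. As a result, iterated smooth shrinkage recovers the Lewis ellipsoid of the input from $O(d\log d)$ sketched rows. One further shrinkage step gives a $(1\pm\varepsilon)$ subspace embedding from $\tilde O(d/\varepsilon^3)$ rows, with no dependence on the number of data points. The decoder only rescales rows and runs in polynomial time. It works for the classical Cauchy sketch and for a sketch with $\tilde O(\varepsilon^{-2})$ nonzeros per column. We also prove that every oblivious sketch followed by any row rescaling needs $\tilde\Omega(d/\varepsilon^3)$ rows, so the cubic exponent is sharp for this class.

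## 1 Introduction

An $\ell_p$ subspace embedding replaces $A\in\mathbb R^{n\times d}$ by a short matrix $\hat A$ with $\|\hat Ax\|_p\approx\|Ax\|_p$ for all $x$. Robust regression and subspace fitting can then be run on $\hat A$, under any constraints. When the rows of $A$ can be inspected, Lewis-weight sampling gives distortion $1+\varepsilon$ with $\tilde O(d/\varepsilon^2)$ rows [2, 3]. Under additive updates, or when $A$ is a sum of matrices held by different servers, one stores instead a linear sketch $SA$, with $S$ drawn independently of $A$.

For $p<2$, the sketch itself is a poor embedding. With $\mathrm{poly}(d)$ rows its distortion is $\tilde\Omega(d^{1/p})$, and constant distortion takes $\exp(\Omega(\sqrt d))$ rows [4]. The median of the absolute entries of $SAx$ is accurate with $\tilde O(d/\varepsilon^2)$ stable rows [5, 6], but it is not convex in $x$. Munteanu and Omlor [7] asked for a linear sketch that keeps both $(1\pm\varepsilon)$ accuracy and convexity, and built one with $\mathrm{poly}(d,1/\varepsilon,\log n)$ rows. Their preconditioner is an oblivious embedding, whose polynomial distortion enters the size. The optimal size has remained open:

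> *Can a $(1\pm\varepsilon)$ $\ell_p$ subspace embedding be computed efficiently from an oblivious sketch with nearly $d$ rows?*

We answer this affirmatively, starting from an idea in stochastic optimization. Song, Bai, Zhang, Bullins and Gleich [1] observed that heavy-tailed gradient noise is localized in a few entries, so that the redescending map $y\mapsto ye^{-|y|/\tau}$, which they call *smooth shrinkage*, can control its spectrum. They also showed that under symmetric Cauchy contamination the bias of this map is relative to the signal rather than additive. We prove counterparts of both facts for the rows of a heavy-tailed sketch. In our setting the localized outliers carry the signal, and the norm in which to shrink them must be learned from the sketch.

**Contributions.**

*Spectral control and relative bias.* The second moment of a shrunk row is, up to constants, the Lewis map of $A$ (Theorem 3.4). Its $p$-th moment has small relative bias in every direction (Theorem 3.5).

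*A decoder with nearly linear dimension.* Iterated smooth shrinkage finds the Lewis matrix up to constants (Theorem 4.1). This yields a $(1\pm\varepsilon)$ embedding from $\tilde O(d/\varepsilon^3)$ rows (Theorem 5.1). For $p=1$ the count is $O(d\varepsilon^{-3}\log^2(d/\varepsilon))$.

*A matching lower bound.* Up to logarithms, no oblivious sketch does better under row rescaling, even if the weights are chosen with full knowledge of $A$ (Theorem 5.2).

| Method | Rows of the sketch | Guarantee |
|---|---|---|
| No post-processing [4] | $\exp(\Omega(\sqrt d))$ necessary | constant distortion |
| Median [5, 6] | $\tilde O(d/\varepsilon^2)$ | $1\pm\varepsilon$ for all $x$, non-convex |
| Multilevel hashing, $p=1$ [8] | $d^{1+c}\,\mathrm{polylog}\,n$ | constant factor, regression only |
| Dense stable, $1<p<2$ [9] | $\tilde O(d)/\mathrm{poly}(\varepsilon)$ | $1\pm\varepsilon$, upper bound for one fixed $x$ |
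| Turnstile sampling [7] | $\mathrm{poly}(d,1/\varepsilon,\log n)$ | $1\pm\varepsilon$ embedding |
| **Theorems 5.1 and 5.2** | $\tilde\Theta(d/\varepsilon^3)$ | $1\pm\varepsilon$ embedding by row rescaling |

**Organization.** Section 2 sets up the model. Section 3 studies a single sketched row, and Section 4 builds the preconditioner. Section 5 gives the upper and lower bounds, and Section 6 draws consequences. Related work, limitations and proofs are in the appendices.

## 2 Preliminaries

**Notation.** Fix $p\in[1,2)$. Constants $c,C,C_0,C_1,\dots$ and those hidden in $O(\cdot)$ depend only on $p$, and unnumbered constants may change between lines. The rows of $A$ are $a_1,\dots,a_n$, and $F(x)=\|Ax\|_p^p$. For $H\succ0$ we write $\|y\|_H=(y^TH^{-1}y)^{1/2}$, and $\|\cdot\|$ is the Euclidean norm. The notation $u=(1\pm\varepsilon)v$ means $|u-v|\le\varepsilon v$. We put $e_p=1$ for $p=1$ and $e_p=3$ otherwise. Running times count real arithmetic operations, including elementary functions.

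In the upper bounds we assume that $A$ has rank $d$. For smaller rank, the decoder uses pseudoinverses and the same proofs run inside the row space of $A$.

### 2.1 Rescaled Sketches

**Definition 2.1 (Rescaling).** Let $X_1,\dots,X_m$ be the rows of $SA$. Weights $w_k\ge0$ form an *$\varepsilon$-rescaling* if

$$\sum_k w_k|\langle X_k,x\rangle|^p=(1\pm\varepsilon)F(x)\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$

The matrix $\hat A$ with rows $w_k^{1/p}X_k$ is then a subspace embedding. Oblivious embeddings are the case of fixed weights. The method of [7] outputs rescaled buckets of a linear sketch, so it also has this form.

### 2.2 Lewis Matrices

Define the *load* and the *Lewis map* by

$$\Lambda(H)=\sum_i\|a_i\|_H^p,\qquad \Psi(H)=\sum_{i:\,a_i\ne0}\|a_i\|_H^{p-2}a_ia_i^T .$$

The map $\Psi$ is increasing in the semidefinite order, and $\Psi(tH)=t^{1-p/2}\Psi(H)$. It has a unique fixed point $H_*\succ0$, the *Lewis matrix* [2]. The *Lewis weights* $\|a_i\|_{H_*}^p$ lie in $[0,1]$ and sum to $d$. Hence $H(s):=s^{2/p}H_*$ satisfies

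$$\Psi(H(s))=H(s)/s,\qquad\Lambda(H(s))=d/s,\qquad\|a_i\|_{H(s)}^p\le1/s.\tag{2}$$

If $x^TH_*x=1$, then $|\langle a_i,x\rangle|\le\|a_i\|_{H_*}$, so $1=x^T\Psi(H_*)x\le F(x)$. By homogeneity,

$$F(x)\ge(x^TH_*x)^{p/2}\qquad\text{for all }x.\tag{3}$$

We use two published concentration results. The first is stated with a slightly weaker logarithmic factor for $p>1$.

**Fact 2.2 (Lewis-weight sampling [2, Theorem 7.1]).** Let a matrix $B$ have $\ell_p$ Lewis weights $\ell_j$, let $\pi$ be a probability vector, and let $m\ge2$ and $\varepsilon\le1/2$. Suppose that $m\pi_j\ge C\varepsilon^{-2}(\log m)^{e_p}\ell_j$ for all $j$. Form $\hat B$ by drawing $m$ rows independently from $\pi$, scaling row $j$ by $(m\pi_j)^{-1/p}$. With probability at least $0.99$, $\|\hat Bx\|_p^p=(1\pm\varepsilon)\|Bx\|_p^p$ for all $x$.

**Fact 2.3 (Matrix Chernoff [10]).** Let $M$ be a sum of independent $d\times d$ matrices, each between $0$ and $RH$, for a fixed $H\succ0$. If $\mathbb EM\succeq uH$, then $M\succeq uH/2$ except with probability $de^{-u/(8R)}$. If $\mathbb EM\preceq uH$, then $M\preceq2uH$ except with probability $de^{-u/(3R)}$.

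## 3 Single Jumps Drive the Large Rows of a Sketch

### 3.1 Dense vs. Sparse Sketches

One family of distributions covers both cases.

**Definition 3.1 (Sketch with cutoff $\theta\ge0$).** The entries of $S$ are i.i.d. with characteristic function

$$u\mapsto\exp\Big(-\int(1-\cos ut)\,\nu(dt)\Big),\qquad\nu(dt)=\tfrac p2|t|^{-1-p}\,\mathbf 1\{|t|>\theta\}\,dt .$$

For $\theta=0$ the entries are symmetric $p$-stable, and Cauchy when $p=1$. For $\theta>0$ an entry is a sum of $\mathrm{Poisson}(\theta^{-p})$ many independent terms $\pm\theta U^{-1/p}$, with random signs and $U$ uniform on $(0,1)$. It is nonzero with probability at most $\theta^{-p}$.

A row $X$ of $SA$ is the value at time one of a symmetric pure-jump Lévy process. Its Lévy measure $\mu$ is the sum over $i$ of the images of $\nu$ under $t\mapsto ta_i$. Each jump is therefore a multiple of one input row.

**Lemma 3.2 (Tails).** Let $|v|=\|Mv\|$ for some matrix $M$, and let $\Lambda=\sum_i|a_i|^p$. For all $r>0$,

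$$\mu(|v|>r)\le\Lambda r^{-p},\qquad\Pr(|X|>r)\le\tfrac{2}{2-p}\Lambda r^{-p}.$$

The same bounds hold if $\mu$ is replaced by any symmetric Lévy measure $\mu'\le\mu$.

### 3.2 From Localization to Spectral Control

When the load is small, jumps of $H$-norm about one are rare, and a row seldom contains two of them.

**Definition 3.3 (Localizing matrix).** A matrix $H\succ0$ is *localizing* if

$$\Lambda(H)\le\lambda_0:=\tfrac{2-p}{4}\qquad\text{and}\qquad\theta\max_i\|a_i\|_H\le\tfrac12 .$$

**Theorem 3.4 (Spectral control).** For every $H\succ0$,

$$\mathbb E\,\frac{XX^T}{1+\|X\|_H^2}\preceq C_0\,\Psi(H).\tag{4}$$

If $H$ is localizing, then also

$$\mathbb E\big[XX^T\mathbf 1\{1\le\|X\|_H\le4\}\big]\succeq c\,\Psi(H).\tag{5}$$

So although $X$ has no second moment, a shrunk copy of $X$ has second moment comparable to $\Psi(H)$, with constants independent of $d$ and $n$.

### 3.3 From Localization to Relative Bias

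Fix the $C^2$ damping factor

$$h(r)=c_h\,(r-\tfrac12)_+^3(5-r)_+^3,\qquad\text{with }c_h\text{ chosen so that }\ p\int_0^\infty h(r)\frac{dr}{r}=1 .$$

Like the factor in [1], it suppresses very large observations. It also discards the small rows, in which many input rows are mixed.

**Theorem 3.5 (Relative bias).** Let $H$ be localizing and let $x^THx=1$. Then $F(x)\le1$, and

$$\Big|\,\mathbb E\big[h(\|X\|_H)\,|\langle X,x\rangle|^p\big]-F(x)\Big|\le C\,\Lambda(H)\log\!\Big(\frac e{F(x)}\Big)\,F(x).$$

The factor $F(x)$ on the right is essential. On the unit sphere of the Lewis position, $F$ can vary by a factor $d^{1-p/2}$, so an additive bound would cost a power of $d$.

## 4 Iterated Smooth Shrinkage: Recovering the Lewis Matrix

Let $\varphi_H(y)=y\,e^{-\|y\|_H}$, the radial version of the operator in [1]. Given pilot rows $Y_1,\dots,Y_N$ of a sketch of $A$, put $\kappa=C_1d$ and iterate

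$$H_0=\frac\kappa N\sum_kY_kY_k^T,\qquad H_{j+1}=T(H_j),\qquad T(H):=\frac\kappa N\sum_k\varphi_H(Y_k)\varphi_H(Y_k)^T.\tag{6}$$

**Theorem 4.1 (Lewis matrix from a sketch).** There are constants $C_1,C_2,C_3$ with the following property. Take $N=\lceil C_2d\log2d\rceil$ pilot rows with any cutoff $\theta\le d^{1/p}$, and let $J=\lceil C_3\log2d\rceil$. With probability at least $0.97$,

$$H(4d)\preceq H_J\preceq H(Cd).$$

All iterations use the same rows. This is possible because $T$ is monotone, so it only has to be controlled at two deterministic matrices that act as barriers.

## 5 Embedding Analysis

### 5.1 Upper Bound

Let $L=\log(2d/\varepsilon)$, $\tau=C_4L/\varepsilon$ and $m=\lceil C_5\tau d\,\varepsilon^{-2}L^{e_p}\rceil$. The sketch consists of the $N$ pilot rows and $m$ further independent rows $X_1,\dots,X_m$ with any cutoff $\theta\le(\tau d)^{1/p}$. The decoder runs (6), gives the pilot rows weight zero, and sets

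$$H=\tau^{2/p}H_J,\qquad w_k=\frac{h(\|X_k\|_H)}m .\tag{7}$$

**Theorem 5.1 (Embedding by shrinkage).** For suitable $C_4,C_5$, every $A\in\mathbb R^{n\times d}$ and every $\varepsilon\in(0,1/2]$, the sketch has

$$O\big(d\,\varepsilon^{-3}L^{1+e_p}\big)$$

rows. With probability at least $0.9$, the weights (7) form an $\varepsilon$-rescaling, and only $O(d\varepsilon^{-2}L^{e_p})$ of them are nonzero. The decoder reads only $SA$ and takes $\tilde O(d^3/\varepsilon^3)$ operations. With the largest permitted cutoffs, each column of $S$ has $O(\varepsilon^{-2}L^{e_p})$ nonzeros in expectation.

Taking both cutoffs to be zero gives the result for the classical Cauchy and $p$-stable sketches.

### 5.2 Lower Bound

**Theorem 5.2 (The cubic exponent is necessary).** There are $c,\varepsilon_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$ and $d\ge20\log_2(1/\varepsilon)$, there is a random matrix $A\in\mathbb R^{n\times d}$, with $n=O(d\varepsilon^{-5})$, such that for every fixed $S\in\mathbb R^{m\times n}$ with

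$$m\le\frac{c\,d}{\varepsilon^3\log^{p+5/2}(1/\varepsilon)},$$

the probability that $SA$ admits an $\varepsilon$-rescaling is at most $0.1$.

By averaging, every oblivious distribution over $S$ with this many rows fails with probability at least $0.9$ on some fixed $A$.

**Obliviousness costs one factor of $1/\varepsilon$.** The two proofs identify the same mechanism. An embedding needs about $d/\varepsilon^2$ rows that are almost free of interference from other input rows. An oblivious sketch can only ensure that about an $\varepsilon$ fraction of its rows are of this kind.

## 6 Consequences

**Streams and distributed data.** Given access to the columns of $S$, an additive update to one entry of $A$ changes $\tilde O(\varepsilon^{-2})$ of the $\tilde O(d^2/\varepsilon^3)$ stored numbers in expectation. Servers can add their sketches in one round. Since (1) holds for all $x$, constraints, nonnegative regularizers and the response column may be chosen after seeing the sketch.

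**Robust subspace fitting.** For any matrix $M$ with $d$ rows, put $x=Mg$ in (1) and average over a standard Gaussian $g$. This gives

$$\sum_kw_k\|M^TX_k\|^p=(1\pm\varepsilon)\sum_i\|M^Ta_i\|^p.\tag{8}$$

Taking $M$ to be an orthogonal projection shows that $\hat A$ preserves the sum of $p$-th powers of distances to every linear subspace.

**Learning stable laws.** Samples with characteristic function $e^{-\|Ax\|_p^p}$ are, up to a known scalar, rows of a sketch with cutoff zero. So $\tilde O(d/\varepsilon^3)$ samples suffice to output, in polynomial time, a symmetric $p$-stable law that has the scale of every one-dimensional marginal correct to within $1\pm\varepsilon$. The number $n$ of latent sources is arbitrary.

---

# Appendix

## A Related Work

**Oblivious embeddings.** Sohler and Woodruff [11] showed that $O(d\log d)$ Cauchy rows give distortion $O(d\log d)$. Li, Woodruff and Yasuda [12] reach distortion $1+\varepsilon$ with exponentially many rows. The regression sketches of [8, 9] bound the dilation of one fixed vector only. Li, Lin and Woodruff [9] ask whether the factor $d$ in the time to apply their dense sketch can be avoided. Theorem 5.1 avoids it, using post-processing and with a different dependence on $\varepsilon$.

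**Sampling from sketches.** Recovering approximate rows from a linear sketch goes back to [13, 11] and was developed in [14, 7]. Our sparse sketch is a Poissonized form of precision sampling [15]. Our decoder, however, never identifies an input index, and it bounds the error in each direction on average instead of row by row. Space-optimal embeddings are known when whole rows arrive and are never modified [16].

**Borrowed tools.** Lévy processes were used for sketching in [17]. Iteration (6) has the form of an M-estimator of scatter [18]. Gaussian damping of heavy tails appears in [19]. The harmonic-analysis step in Lemma E.2 follows the approach of [3, 20], and playing sparse columns against dense ones is the idea behind the lower bound of [4].

## B Limitations

Theorem 5.2 concerns decoders that rescale rows. An unrestricted decoder can search exhaustively for a matrix consistent with a median sketch of $\tilde O(d/\varepsilon^2)$ rows. We do not know whether a polynomial-time decoder can output an embedding at that size. Our upper and lower bounds differ by logarithmic factors, and the constants deteriorate as $p\to2$. We count real numbers and do not treat rounding or the pseudorandom generation of $S$.

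## C Proofs for Section 3

### C.1 Proof of Lemma 3.2

Integrating $\nu$ along each $a_i$ gives $\mu(|v|>r)\le\Lambda r^{-p}$ and

$$\int_{|v|\le r}|v|^2\,d\mu\le\tfrac p{2-p}\Lambda r^{2-p}.$$

A jump with $|v|>r$ occurs with probability at most $\Lambda r^{-p}$. By symmetry, the sum $U$ of the remaining jumps has $\mathbb E|U|^2$ equal to the displayed integral. Markov's inequality applied to $|U|^2$ finishes the proof. Both integrals can only decrease when $\mu$ is replaced by $\mu'$. ∎

### C.2 Proof of Theorem 3.4

By a linear change of coordinates, assume $H=I$.

**Upper bound.** First restrict $\nu$ to $|t|\le R$, so that $X$ has all moments. Its characteristic function is $e^{-\psi}$, where

$$\psi(\gamma)=\sum_i\int\big(1-\cos (t\langle a_i,\gamma\rangle)\big)\,\nu(dt).$$

Differentiating twice in a direction $x$ gives

$$\begin{aligned}\mathbb E\big[\langle X,x\rangle^2\cos\langle X,\gamma\rangle\big]&=e^{-\psi}\big(\partial_x^2\psi-(\partial_x\psi)^2\big)\le e^{-\psi}\partial_x^2\psi\\&=\sum_i\langle a_i,x\rangle^2\int t^2\,\mathbb E\cos\langle X+ta_i,\gamma\rangle\,\nu(dt).\end{aligned}$$

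The last step uses the symmetry of $X$. Averaging over $\gamma\sim\mathcal N(0,2uI)$, for $u>0$, gives

$$\mathbb E\big[\langle X,x\rangle^2e^{-u\|X\|^2}\big]\le\sum_i\langle a_i,x\rangle^2\,\sup_y\int_{\mathbb R}|t|^{1-p}e^{-u\|y+ta_i\|^2}dt .$$

Put $b=(u\|a_i\|^2)^{-1/2}$. The range $|t|\le b$ contributes at most $2b^{2-p}/(2-p)$ to the integral. On $|t|>b$ we have $|t|^{1-p}\le b^{1-p}$, because $p\ge1$, and the Gaussian factor integrates to at most $\sqrt\pi\,b$. Hence

$$\mathbb E\big[XX^Te^{-u\|X\|^2}\big]\preceq Cu^{p/2-1}\Psi(I).$$

The integrand on the left is bounded and continuous, so the bound survives the weak limit $R\to\infty$. Multiply by $e^{-u}$ and integrate over $u>0$. Since $\int_0^\infty e^{-u(1+r^2)}du=(1+r^2)^{-1}$, this gives (4).

**Lower bound.** Write $X=V+U$, where $V$ is the sum of the jumps in $D=\{2\le\|v\|\le3\}$. The two parts are independent and symmetric. Lemma 3.2 and $\Lambda(I)\le\lambda_0$ give $\mu(D)\le1$ and $\Pr(\|U\|\le1)\ge1/2$. The cutoff removes no jump of norm above $1/2$, so

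$$\int_Dvv^Td\mu=\sum_ia_ia_i^T\int_{2/\|a_i\|}^{3/\|a_i\|}p\,t^{1-p}dt=c\,\Psi(I).$$

Let $E$ be the event that exactly one jump lies in $D$ and that $\|U\|\le1$. On $E$ we have $1\le\|X\|\le4$. The cross terms between $V$ and $U$ vanish by symmetry, so

$$\mathbb E[XX^T\mathbf 1_E]\succeq\mathbb E[VV^T\mathbf 1_E]\succeq\tfrac12e^{-\mu(D)}\int_Dvv^Td\mu .$$

This proves (5). ∎

### C.3 Proof of Theorem 3.5

Again assume $H=I$, so that $\|x\|=1$. Write $\lambda=\Lambda(I)$ and $F=F(x)$. Then $0<F\le\lambda\le1$. Put $\delta=F^{1/p}$ and $k(y)=h(\|y\|)$. The function $k$ vanishes near the origin, so $k$, the norm of its gradient and the operator norm of its Hessian are bounded independently of $d$.

**A single jump is unbiased.** The cutoff does not meet the support of $k$. Therefore

$$\int k(v)|\langle v,x\rangle|^pd\mu=\sum_i|\langle a_i,x\rangle|^p\;p\int_0^\infty h(t\|a_i\|)\frac{dt}t=F.\tag{9}$$

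**Smoothing.** Let $q(r)=(\delta^2+r^2)^{p/2}$ and $g(y)=k(y)\,q(\langle y,x\rangle)$. We have $0\le q(r)-|r|^p\le F$. By Lemma 3.2, both $\mathbb Ek(X)$ and $\int k\,d\mu$ are $O(\lambda)$. Replacing $|\cdot|^p$ by $q$ thus changes both (9) and the expectation in the theorem by $O(\lambda F)$. It remains to compare $\mathbb Eg(X)$ with $\int g\,d\mu$.

**Reduction to an interaction term.** Define

$$\Delta(y,v)=\tfrac12\big(g(y+v)+g(y-v)\big)-g(y)-g(v).$$

Let $(X^u)_{u\in[0,1]}$ be the Lévy process with $X^1=X$. The function $g$ is $C^2$, compactly supported and zero at the origin. The generator of the process maps $g$ to

$$y\mapsto\int\Big[\tfrac12\big(g(y+v)+g(y-v)\big)-g(y)\Big]\mu(dv)$$

by [21, Theorem 31.5] and the symmetry of $\mu$. Dynkin's formula gives

$$\mathbb Eg(X)-\int g\,d\mu=\int_0^1\mathbb E\int\Delta(X^u,v)\,\mu(dv)\,du.\tag{10}$$

Set

$$\alpha_0(r)=\min\{1,|r|^p,\delta^{p-2}r^2\},\qquad\alpha(v)=\alpha_0(\langle v,x\rangle),\qquad\beta(v)=\min\{1,\|v\|^2\}.$$

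We will prove that

$$|\Delta(y,v)|\le C\big[\alpha(y)\beta(v)+\alpha(v)\beta(y)+F\min\{\beta(y),\beta(v)\}\big].\tag{11}$$

**Two scalar inequalities.** For $a\in\mathbb R$, $|b|\le1$ and $s\in[0,1]$, we claim that

$$\begin{aligned}|q(a+b)+q(a-b)-2q(a)|&\le C\alpha_0(b),\\ s\,|q(a+b)-q(a-b)|&\le C\big(\alpha_0(b)+s^2q(a)\big).\end{aligned}\tag{12}$$

Let $M=(\delta^2+a^2)^{1/2}$. If $|b|\ge M/2$, all three values of $q$ are at most $(3|b|)^p$. Also $|b|\ge\delta/2$, so $|b|^p\le C\alpha_0(b)$, and (12) follows.

If $|b|<M/2$, then $|q'|\le CM^{p-1}$ and $|q''|\le CM^{p-2}$ between $a-b$ and $a+b$. The first left side of (12) is then at most $CM^{p-2}b^2$. The second is at most

$$Cs|b|M^{p-1}\le C(M^{p-2}b^2+s^2M^p).$$

Finally, $M^p=q(a)$, and $M^{p-2}b^2\le\alpha_0(b)$ because $M\ge\max\{\delta,|b|\}$.

**Proof of (11).** Since $g$ is even, both sides of (11) are symmetric in $y$ and $v$. Assume $\|v\|\le\|y\|$. If $\|y\|\le1/4$, then $\Delta=0$. So assume $\|y\|>1/4$, which gives $\beta(y)\ge1/16$.

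Suppose first that $\|v\|>1/4$, so that $\beta(v)\ge1/16$ as well. For every $z$ we have $g(z)\le C\min\{1,F+|\langle z,x\rangle|^p\}$. Moreover $\min\{1,|r|^p\}\le F+\alpha_0(r)$. Each term of $\Delta$ is therefore at most $C(F+\alpha(y)+\alpha(v))$ in absolute value, and (11) follows.

Suppose next that $\|v\|\le1/4$. Then $g(v)=0$, and $\Delta=0$ unless $\|y\|\le6$. Let $k_0,k_\pm$ and $q_0,q_\pm$ be the values of the two factors of $g$ at $y$ and $y\pm v$. Then

$$\Delta=\frac{k_++k_-}2\Big(\frac{q_++q_-}2-q_0\Big)+\Big(\frac{k_++k_-}2-k_0\Big)q_0+\frac{(k_+-k_-)(q_+-q_-)}4 .$$

The derivative bounds on $k$, together with (12) for $s=\|v\|$, give $|\Delta|\le C(\alpha(v)+\|v\|^2q_0)$. For $\|y\|\le6$ we have $q_0\le C(F+\alpha(y))$. This proves (11).

**Integration.** Apply Lemma 3.2 to the seminorm $|\langle\cdot,x\rangle|$. For all $u\le1$,

$$\int\alpha\,d\mu+\mathbb E\alpha(X^u)\le CF\int_0^1\alpha_0'(r)r^{-p}dr=CF\Big(\frac2{2-p}+\log\frac1F\Big).$$

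Applied to the Euclidean norm, the same lemma gives $\int\beta\,d\mu+\mathbb E\beta(X^u)\le C\lambda$. Insert (11) into (10) and bound the minimum by $\beta(v)$. The result is at most $C\lambda F\log(e/F)$. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

If $H\preceq H'$, then $\|y\|_H\ge\|y\|_{H'}$ for all $y$, so $T(H)\preceq T(H')$. Define

$$\bar T(H)=\frac\kappa N\sum_k\frac{Y_kY_k^T}{1+\|Y_k\|_H^2}.$$

The inequalities $e^{-2r}\le(1+r^2)^{-1}$ and $(1+r^2/t)^{-1}\le t(1+r^2)^{-1}$ give

$$T(H)\preceq\bar T(H),\qquad\bar T(tH)\preceq t\,\bar T(H)\quad\text{for }t\ge1.\tag{13}$$

Each summand of $T(H)$ or $\bar T(H)$ lies between $0$ and $(\kappa/N)H$.

**Lower barrier.** By (5), there is a constant $c_1\in(0,C_0]$ such that $\mathbb ET(H)\succeq c_1\kappa\Psi(H)$ for every localizing $H$. Put $H_-=H(c_1\kappa/2)$. Choose $C_1$ so that $c_1\kappa/2\ge d/\lambda_0$, which is at least $4d$.

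By (2) and $\theta^p\le d$, the matrix $H_-$ is localizing, and $\mathbb ET(H_-)\succeq2H_-$. For large $C_2$, Fact 2.3 gives $T(H_-)\succeq H_-$ with probability at least $0.99$. On this event $H_0\succeq T(H_-)\succeq H_-$. By monotonicity, $H_j\succeq H_-\succeq H(4d)$ for all $j$.

**Upper barrier.** Put $H_+=H(4C_0\kappa)$. By (2) and (4), $\mathbb E\bar T(H_+)\preceq H_+/4$. For large $C_2$, Fact 2.3 gives $\bar T(H_+)\preceq H_+/2$ with probability at least $0.99$. On this event, if $H_j\preceq tH_+$ with $t\ge1$, then by (13)

$$H_{j+1}\preceq T(tH_+)\preceq t\,\bar T(H_+)\preceq\tfrac t2H_+ .$$

**Number of iterations.** We have $\Lambda(H_+)\le1$. By Lemma 3.2 and a union bound, $\max_k\|Y_k\|_{H_+}\le CN$ with probability at least $0.99$. Then $H_0\preceq C\kappa N^2H_+$. After $O(\log2d)$ halvings the iterate is below $H_+$, and it stays there. ∎

## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

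**Lemma E.1 (Sampling a bounded vector).** Let $Z$ be a random vector with $\|Z\|_H^p\le b$ almost surely, and suppose that

$$\Psi_Z(H):=\mathbb E\big[\|Z\|_H^{p-2}ZZ^T\big]\succeq H/a,$$

where the integrand is zero at $Z=0$. Suppose that $m\ge2$, $\varepsilon\le1/2$ and $m\ge Cab\,\varepsilon^{-2}(\log m)^{e_p}$. Then, with probability at least $0.99$, independent copies $Z_1,\dots,Z_m$ satisfy

$$\frac1m\sum_k|\langle Z_k,x\rangle|^p=(1\pm\varepsilon)\,\mathbb E|\langle Z,x\rangle|^p\qquad\text{for all }x.$$

*Proof.* First let $Z$ take finitely many values $z_j$, with probabilities $\pi_j$. The matrix with rows $\pi_j^{1/p}z_j$ has Lewis map $\Psi_Z$. Let $H_Z$ be its fixed point, and let $t>0$ be the largest number with $H_Z\succeq tH$. Then

$$H_Z=\Psi_Z(H_Z)\succeq t^{1-p/2}H/a .$$

Maximality of $t$ gives $t^{p/2}\ge1/a$. The Lewis weights therefore satisfy $\pi_j\|z_j\|_{H_Z}^p\le ab\,\pi_j$, and Fact 2.2 applies.

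In general, round $Z$ to a sequence of grids with mesh tending to zero. By bounded convergence, the hypotheses eventually hold with $2a$ and $2b$. For each $x$, both sides of the conclusion converge. So the conclusion holds for $Z$ whenever it holds for infinitely many grids. By the reverse Fatou lemma, this event has probability at least $0.99$. ∎

*Proof of the theorem.* Condition on pilot rows for which Theorem 4.1 holds. Then $H$ is fixed, the rows $X_k$ are still i.i.d., and

$$H(4\tau d)\preceq H\preceq H(C\tau d).\tag{14}$$

By (2), $\Lambda(H)\le1/(4\tau)$ and $\theta\|a_i\|_H\le4^{-1/p}\le1/2$. So $H$ is localizing when $C_4$ is large. Let $Z=h(\|X\|_H)^{1/p}X$.

**Bias.** If $x^THx=1$, then (3) and (14) give $F(x)\ge1/(C\tau d)$. By Theorem 3.5, the relative bias is at most $C\log(C\tau d)/\tau$. This is at most $\varepsilon/3$ when $C_4$ is large. By homogeneity, $\mathbb E|\langle Z,x\rangle|^p=(1\pm\varepsilon/3)F(x)$ for all $x$.

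**Fluctuation.** We have $\|Z\|_H^p\le C$. The function $h(r)r^{p-2}$ is bounded below by a positive constant on $[1,4]$. Using (5), then the monotonicity of $\Psi$, then (2) and (14),

$$\Psi_Z(H)=\mathbb E\big[h(\|X\|_H)\|X\|_H^{p-2}XX^T\big]\succeq c\,\Psi(H)\succeq c\,\Psi(H(4\tau d))\succeq\frac c{\tau d}H .$$

For large $C_5$, Lemma E.1 applies with $ab=O(\tau d)$ and accuracy $\varepsilon/3$. Together with the bias bound, this proves (1).

**Size and cost.** By Lemma 3.2, $\Pr(w_k\ne0)\le\Pr(\|X\|_H>1/2)\le C/\tau$. By Markov's inequality, $O(m/\tau)$ weights are nonzero with probability at least $0.99$. The total failure probability is at most $0.05$.

Each iteration of (6) costs $O(Nd^2)$ operations, and (7) costs $O(md^2)$. With the largest cutoffs, the expected number of nonzeros in a column of $S$ is at most $N/d+m/(\tau d)$. ∎

### E.2 Proof of Theorem 5.2

Put $\ell=\lceil2\log_2(1/\varepsilon)\rceil$ and $r=2\ell$, and let $Q=\{\pm r^{-1/2}\}^r$. We first show that any embedding of this cube must spread its weight over many rows.

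**Lemma E.2 (Spread of weights).** Let $\sigma$ be uniform on $Q$. Suppose that unit vectors $u_k\in\mathbb R^r$ and weights $\beta_k\ge0$ satisfy

$$\sum_k\beta_k|\langle u_k,x\rangle|^p=(1\pm\varepsilon)\,\mathbb E|\langle\sigma,x\rangle|^p\qquad\text{for all }x.$$

Then $\sum_k\beta_k^2\le C\varepsilon^2\ell^{p+3/2}$.

*Proof.* Let $\xi$ be standard normal, and let $m_j=\mathbb E[|\xi|^p\mathrm{He}_j(\xi)]$, where $\mathrm{He}_j$ is the $j$-th Hermite polynomial. Gaussian integration by parts, with $t\frac d{dt}|t|^p=p|t|^p$, gives $m_{j+2}=(p-j)m_j$. The normalized coefficients $b_j=m_{2j}/\sqrt{(2j)!}$ are therefore nonzero, and

$$\frac{b_{j+1}^2}{b_j^2}=\frac{(2j-p)^2}{(2j+1)(2j+2)}=1-\frac{p+3/2}j+O(j^{-2}).$$

Thus $b_\ell^2\ge c\,\ell^{-p-3/2}$.

The two sides of the hypothesis differ by at most $\varepsilon(\mathbb E|\xi|^{2p})^{1/2}\le2\varepsilon$ in $L^2$ of the standard Gaussian measure. Projecting onto the Hermite polynomials of degree $2\ell$ gives

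$$|b_\ell|\,\Big\|\sum_k\beta_ku_k^{\otimes2\ell}-\mathbb E\sigma^{\otimes2\ell}\Big\|\le2\varepsilon .$$

The first tensor has squared norm $\sum_{k,k'}\beta_k\beta_{k'}\langle u_k,u_{k'}\rangle^{2\ell}\ge\sum_k\beta_k^2$. With $\sigma'$ an independent copy of $\sigma$, the second has squared norm

$$\mathbb E\langle\sigma,\sigma'\rangle^{2\ell}\le\frac{(2\ell-1)!!}{r^\ell}\le\Big(\frac\ell r\Big)^\ell\le\varepsilon^2 .$$

The triangle inequality finishes the proof. ∎

**The instance.** Let $b=\lfloor(d-3)/r\rfloor$, which is at least $d/(2r)$. Use $b$ disjoint blocks of $r$ *signal* coordinates and three *background* coordinates. Any remaining columns are zero. There are two kinds of rows.

- There are $n_1=b\,2^r$ signal rows. They consist of every vector of $Q$ in every block, each multiplied by an independent random sign.
- There are $\lceil n_1/\varepsilon\rceil$ background rows. They are $\varepsilon^{1/p}g_i$, with independent $g_i\sim\mathcal N(0,I_3)$ on the background coordinates.

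The rows are placed in uniformly random order. Since $2^r=O(\varepsilon^{-4})$, we have $n=O(d\varepsilon^{-5})$. The background mass $G=\varepsilon\sum_i\|g_i\|^p$ has mean at most $6n_1$. So $G\le120n_1$ with probability at least $0.95$.

Write the $k$-th row of $SA$ as $(y_k,z_k)$, split into its signal and background parts. Put $K=1000/(2-2^{p/2})$ and take $\varepsilon_0\le1/K$. Call row $k$ *clean* if $y_k\ne0$ and $\|z_k\|^p\le K\varepsilon\|y_k\|^p$.

**Few rows are clean.** Fix a nonzero row $s$ of $S$. Cleanliness is scale invariant, so assume $\|s\|=1$. Let $\eta$ be the sum of $s_i^2$ over the positions of the signal rows. Then $\mathbb E\eta=n_1/n\le\varepsilon$.

Given the order of the rows, the parts $y$ and $z$ are independent. The random signs give $\mathbb E\|y\|^2=\eta$. Also $\|z\|^2=\varepsilon^{2/p}(1-\eta)\chi$, where $\chi$ is chi-squared with three degrees of freedom, so that $\mathbb E\chi^{-1}=1$.

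If the row is clean and $\eta\le1/2$, then $2K^{2/p}\|y\|^2/\chi\ge1$. Two applications of Markov's inequality give

$$\Pr(\text{clean})\le2\varepsilon+2K^{2/p}\varepsilon .$$

So with probability at least $0.95$, there are at most $C\varepsilon m$ clean rows. From now on assume this event and $G\le120n_1$. Together they have probability at least $0.9$. Suppose that $w$ is an $\varepsilon$-rescaling.

**Clean rows carry half of the signal.** Equation (8) follows from (1) alone. Apply it to the projection onto the signal coordinates, to the projection onto the background coordinates, and to the identity. This gives $\sum_kw_k\|y_k\|^p\ge(1-\varepsilon)n_1$ and

$$\sum_kw_k\Big[\|y_k\|^p+\|z_k\|^p-\big(\|y_k\|^2+\|z_k\|^2\big)^{p/2}\Big]\le2\varepsilon(n_1+G)\le242\,\varepsilon n_1 .$$

The function $u^p+v^p-(u^2+v^2)^{p/2}$ is nondecreasing in each of $u,v\ge0$. It is therefore at least $(2-2^{p/2})\min\{u,v\}^p$. So every bracket is nonnegative, and for a row that is not clean it is at least $1000\,\varepsilon\|y_k\|^p$. Such rows contribute at most $n_1/4$ to $\sum_kw_k\|y_k\|^p$. Hence

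$$\sum_{k\text{ clean}}w_k\|y_k\|^p\ge n_1/2.\tag{15}$$

**Many clean rows are needed.** Let $y_{kj}$ be the part of $y_k$ in block $j$. Put $\beta_{kj}=2^{-r}w_k\|y_{kj}\|^p$ and $\beta_k^*=\max_j\beta_{kj}$. Applying (8) and Lemma E.2 within each block gives

$$\sum_{k,j}\beta_{kj}\le2b,\qquad\sum_{k,j}\beta_{kj}^2\le Cb\,\varepsilon^2\ell^{p+3/2}.$$

Moreover,

$$2^{-r}w_k\|y_k\|^p=\Big(\sum_j\beta_{kj}^{2/p}\Big)^{p/2}\le\Big(\sum_j\beta_{kj}\Big)^{p/2}(\beta_k^*)^{1-p/2}.$$

Sum this over the clean rows. By (15) and Hölder's inequality,

$$\frac b2\le(2b)^{p/2}\Big(\sum_{k\text{ clean}}\beta_k^*\Big)^{1-p/2}.$$

Thus $\sum_{k\text{ clean}}\beta_k^*\ge cb$. By Cauchy–Schwarz,

$$c^2b^2\le\#\{\text{clean rows}\}\cdot\sum_{k,j}\beta_{kj}^2\le C\varepsilon m\cdot b\,\varepsilon^2\ell^{p+3/2}.$$

Since $b\ge d/(4\ell)$, this gives $m\ge c\,d\,\varepsilon^{-3}\ell^{-p-5/2}$. For smaller $m$, no $\varepsilon$-rescaling exists on an event of probability at least $0.9$. ∎
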